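# Bounding Darboux Points by Conjugate Points in Terminal-Cost Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate point can be computed along a single extremal, whereas the Darboux point, at which global optimality is lost, depends on all competing trajectories. We show that, in a class of terminal-cost problems, the first controls the second on average. Let $\dot x=u\in\mathbb R^n$, let the running cost be $|u|^2/2$, and let the terminal cost be any $C^2$ function. If $s_c(y)$ and $s_D(y)$ are the times-to-go at the conjugate and Darboux points of the extremal ending at $y$, then

$$\|1/s_D\|_{L^q}\le \frac{2q}{2q-N}\,\|1/s_c\|_{L^q},\qquad q>N/2,\quad N=\max(n,2).$$

The constant and the range of $q$ are best possible. The inequality follows from a sharp comparison of distributions, which also applies, at a fixed horizon, to controllable linear systems with convex quadratic running cost. For a smooth running cost $L(u)$ with positive-definite Hessian, and terminal costs that are affine at infinity with gradients in a prescribed compact set, a comparison of the same form holds for every such set if and only if $L$ satisfies the weak Ma–Trudinger–Wang condition.

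**Key Words.** Optimal control, global optimality, Darboux point, conjugate point, rearrangement inequalities, Ma–Trudinger–Wang condition.

## List of Symbols

- $g$, $L$: terminal cost and running cost
- $s$: horizon (time-to-go)
- $x$: initial state
- $y,z$: terminal states
- $p$: multiplier
- $s_c$, $s_D$: conjugate and Darboux horizons
- $\kappa=1/s_c$, $\Theta=1/s_D$: their reciprocals
- $|B|$: Lebesgue measure of a set $B$
- $m(\lambda)$: $|\{\Theta>\lambda\}|$
- $(\ )^\#$: nonincreasing rearrangement of $(\ )$
- $N$: $\max(n,2)$

## 1. Introduction

Méreau and Powers (Ref. 1), prompted in part by work on rocket trajectories (Ref. 2), introduced the Darboux point as the global counterpart of the conjugate point. They showed that, under normality and compactness assumptions, it is either a conjugate point or a point from which a second optimal trajectory leaves. It has since been characterized for particular classes of problems (Ref. 3) and located numerically in examples (Ref. 4). In regular problems it is a Lipschitz function of the extremal, with a constant that depends on higher derivatives of the data (Refs. 5–6). These results do not answer a question that arises whenever a field of extremals is computed. *If the conjugate-point test has been applied to every extremal, how many of those that pass it can fail to be globally optimal?*

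We study this question for the dynamics $\dot x=u$, a running cost $L(u)$, and a nonconvex terminal cost $g$. Extremals are counted by the Lebesgue measure of their terminal states. For quadratic $L$, we find the worst distribution of Darboux points that is compatible with a given distribution of conjugate points. Nothing is assumed about the growth of $g$, about upper bounds for its Hessian, or about the existence of optimal trajectories. Both types of Darboux points distinguished in Ref. 1 are therefore covered. For general $L$, and for the terminal costs of Definition 2.2(b), we show that the validity of such a comparison is decided by a curvature condition on $L$.

The closest earlier results come from real analysis. For quadratic $L$, $1/s_D$ is the least opening of a paraboloid that touches $g$ globally from below, a quantity used in elliptic regularity (Ref. 7). When $n=1$, our comparison is a form of the rising-sun lemma of Riesz (Ref. 8). In higher dimensions, the opening can be estimated by maximal functions of the *whole* Hessian (Ref. 9). The conjugate-point test sees only the most negative eigenvalue, and we know of no earlier estimate in terms of that eigenvalue alone.

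Several tools are borrowed. The curvature condition is that of Ma, Trudinger, and Wang (Ref. 10). The associated maximum principle, and its role in passing from local to global supports, are due to Loeper, Kim and McCann, and Trudinger and Wang (Refs. 11–13). The determinant estimate in Section 3 resembles that of McCann (Ref. 14). Volumes are decomposed along the faces of a convex function in Ref. 15. The form of the final comparison is modeled on that of Talenti (Ref. 16).

The problem is formulated in Section 2, and the basic inequality is derived in Section 3. The comparison theorem and its sharpness are proved in Section 4, and the necessity of the curvature condition in Section 5. We begin with an example showing that no bound can hold extremal by extremal.

**Example 1.1.** Minimize

$$J=g(x(t_f))+\tfrac12\int_{t_f-s}^{t_f}|u|^2\,dt,\qquad \dot x=u,\qquad g(y)=-(1-|y|^2)_+^3 .$$

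For $|y|>1$, the extremal ending at $y$ is at rest, has cost $0$, and has no conjugate point. The straight path from $y$ to the origin has cost $-1+|y|^2/2s$. Hence $s_D(y)\le |y|^2/2$, although $s_c(y)=\infty$. Moreover, $1/s_c$ is bounded and has bounded support, while $1/s_D\notin L^q$ for $q\le n/2$.

## 2. Darboux and Conjugate Horizons

Let $L\in C^\infty(\mathbb R^n)$ have a positive-definite Hessian, let $\Omega\subset\mathbb R^n$ be open and convex, and let $g\in C^2(\Omega)$. The problem is to minimize

$$J=g(x(t_f))+\int_{t_f-s}^{t_f}L(u)\,dt,\qquad \dot x=u,\quad x(t_f-s)=x,\quad x(t_f)\in\Omega. \tag{1}$$

Put $\Lambda(w)=L(-w)$. The map $\nabla\Lambda$ is a diffeomorphism onto an open convex set $\mathcal P$, and its inverse is $\nabla H$, where $H$ is the Legendre transform of $\Lambda$ (Ref. 17, Theorem 26.5). We write $H''$ for the Hessian of $H$ and set

$$W(p)=H''(p)^{-1}=D^2\Lambda(\nabla H(p)).$$

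We assume that $\nabla g(\Omega)\subset\mathcal P$. The case $L=|u|^2/2$, in which $\mathcal P=\mathbb R^n$ and $W=I$, is called the *quadratic case*.

By Jensen's inequality, the straight path is the unique best path from $x$ to $z$, and its running cost is

$$c_s(x,z)=s\Lambda\big((x-z)/s\big).$$

A point $z\in\Omega$ at which $g+c_s(x,\cdot)$ is least is called a *minimizer from* $(s,x)$. The least value is denoted by $V(s,x)$.

Exactly one extremal ends at each $y\in\Omega$. Its multiplier is the constant $p=\nabla g(y)$, and its position at horizon $s$ is

$$X(s,y)=y+s\nabla H(\nabla g(y)),\qquad D_yX=H''(p)\,[\,W(p)+sD^2g(y)\,]. \tag{2}$$

Every minimizer $z$ from $(s,x)$ satisfies $X(s,z)=x$.

**Definition 2.1.** The *Darboux horizon* $s_D(y)$ is the supremum of the $s>0$ for which $y$ is a minimizer from $(s,X(s,y))$, and is $0$ if there is no such $s$. The *conjugate horizon* $s_c(y)$ is the first $s>0$ at which $D_yX$ is singular, and is $\infty$ if there is none. We put $\Theta=1/s_D$ and $\kappa=1/s_c$.

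By the principle of optimality and by continuity, the extremal is globally optimal at horizon $s$ exactly when $s\le s_D(y)$. Thus, when $0<s_D<\infty$, the time $t_f-s_D$ is the Darboux point of Ref. 1. The set $\{s_D<s\}$ is open. By (2), $\kappa(y)$ is the least number $\kappa\ge0$ for which

$$D^2g(y)+\kappa\,W(\nabla g(y))\ge0 . \tag{3}$$

The second-order necessary condition gives $\Theta\ge\kappa$. In the quadratic case, expanding the squares gives

$$\Theta(y)=\max\Big(0,\ \sup_{z\in\Omega\setminus\{y\}}Q(y,z)\Big),\qquad Q(y,z)=-2\,\frac{g(z)-g(y)-\nabla g(y)\cdot(z-y)}{|z-y|^2}. \tag{4}$$

The following is the weak Ma–Trudinger–Wang condition for the cost $c_s$.

**Assumption 2.1.** Whenever $\xi\cdot\eta=0$, the function $t\mapsto \xi^TW(p+t\eta)\xi$ is concave on each interval on which $p+t\eta\in\mathcal P$.

**Example 2.1.** Assumption 2.1 holds in the quadratic case, and it holds for every $L$ when $n=1$. It also holds for the arclength integrand $L=\sqrt{1+|u|^2}$. Indeed, $\mathcal P$ is then the open unit ball and

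$$\xi^TW(p)\xi=\sqrt{1-|p|^2}\,\big(|\xi|^2-(p\cdot\xi)^2\big).$$

The first factor is concave, and the second is nonnegative and constant in directions orthogonal to $\xi$.

**Definition 2.2.** Problem (1) is called *regular* in either of the following cases.

(a) $L=|u|^2/2$, $\Omega$ is bounded, $D^2g$ is bounded below, and $g\to+\infty$ at $\partial\Omega$. We then put $\gamma=1$.

(b) $\Omega=\mathbb R^n$ and $g\in\mathcal G(K)$. Here $K\subset\mathcal P$ is compact and convex, and $\mathcal G(K)$ consists of the $C^2$ functions that have gradient in $K$ and coincide with one affine function outside a bounded set. We then let $\gamma\ge1$ be the least number with $H''(p)\le\gamma H''(p')$ for all $p,p'\in K$.

In both cases we put $d=N\gamma^{n+1}$.

**Lemma 2.1.** In a regular problem, minimizers exist. They remain in a compact subset of $\Omega$ when $(s,x)$ remains in a compact subset of $(0,\infty)\times\mathbb R^n$. Moreover, $\Theta$ is bounded, and $m(\lambda)<\infty$ for every $\lambda>0$.

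**Proof.** In case (a), compactness follows from the behavior of $g$ at $\partial\Omega$. The function $g+c_s(x,\cdot)$ is convex for all small $s$, so $\Theta$ is bounded. Also, $m\le|\Omega|$.

In case (b), let $p_\infty\in K$ be the slope of $g$ at infinity. The strictly convex function $\Lambda(w)-p_\infty\cdot w$ has a critical point and hence tends to $+\infty$ at infinity. Therefore minimizers exist. They lie in $x-sC$, where $C$ is the compact convex hull of $\nabla H(K)$.

On $x-sC$, the function $g+c_s(x,\cdot)$ is convex for all small $s$, uniformly in $x$. If $x=X(s,y)$, then $y$ is a critical point in this set. Hence $\Theta$ is bounded.

Finally, fix $s$ and let $|y|$ be large. A minimizer $z$ from $(s,X(s,y))$ is within distance $s\operatorname{diam}C$ of $y$. Thus $\nabla g(z)=\nabla g(y)=p_\infty$, and (2) gives $z=y$. Therefore $\{s_D<s\}$ is bounded. □

## 3. The Locus of Darboux Points

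Throughout this section the problem is regular. The plan is to join the terminal states of two competing optimal trajectories by an arc. These arcs will turn out to be disjoint and to consist of terminal states of extremals that are not optimal. Their volume then limits the rate at which further extremals can lose optimality.

Call $(s,y)$ *nondegenerate* if $s<s_c(y)$. The nondegenerate pairs are covered by countably many open sets on which $(s,y)\mapsto(s,X(s,y))$ is a $C^1$ diffeomorphism. Each inverse $y(s,x)$ is called a *branch*. Its multiplier $p=\nabla g(y(s,x))$ and its cost $v=g(y)+c_s(x,y)$ satisfy

$$\nabla_xv=p,\qquad \partial_sv=-H(p). \tag{5}$$

In particular, $v$ is $C^2$. We shall use the excess function

$$E(p,p')=H(p')-H(p)-\nabla H(p)\cdot(p'-p),$$

which is positive for $p\ne p'$.

Let $\Sigma$ be the set of $(s,x)$ from which there are exactly two minimizers, both nondegenerate, and let $\Sigma_s=\{x:(s,x)\in\Sigma\}$. Put $U=\{y:\Theta(y)>\kappa(y)\}$.

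**Lemma 3.1.** If $y$ is a minimizer from a point $(s,x)\in\Sigma$, then $s_D(y)=s$ and $y\in U$. Almost every $y\in U$ arises in this way.

**Proof.** Suppose that the extremal ending at $y$ were optimal at a horizon larger than $s$. Following it to $(s,x)$ and then going to the other minimizer would give an optimal path with a corner. This is impossible, which proves the first statement.

Now let $y\in U$, $s=s_D(y)$, and $x=X(s,y)$. As in Ref. 1, Theorem 4.1, there is a second minimizer from $(s,x)$. Indeed, take $s_j\downarrow s$ and minimizers $z_j\ne y$ from $(s_j,X(s_j,y))$. A subsequence converges to a minimizer $z$ from $(s,x)$. Since $(s,y)$ is nondegenerate and $X(s_j,z_j)=X(s_j,y)$, we have $z\neq y$.

It remains to discard two null sets. Let $I(s,y)$ be the cost of the extremal ending at $y$, and let $p=\nabla g(y)$. Then

$$\partial_sI=p\cdot\nabla H(p)-H(p),\qquad \nabla_yI=(D_yX)^Tp .$$

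For a branch with cost $v$ and multiplier $p'$, put $\Delta(s,y)=I(s,y)-v(s,X(s,y))$. By (5),

$$\partial_s\Delta=E(p,p'),\qquad \nabla_y\Delta=(D_yX)^T(p-p').$$

Hence the set $\{\Delta=0,\ p\ne p'\}$ is covered by countably many $C^1$ graphs $s=\sigma(y)$, with

$$\nabla\sigma=(D_yX)^T\,\frac{p'-p}{E(p,p')} . \tag{6}$$

No nondegeneracy of $(s,y)$ was used in deriving (6). Note also that distinct minimizers from the same point have distinct multipliers, by (2).

(i) Suppose that some minimizer $z\ne y$ is degenerate. Apply the construction above to a branch $\hat y(\cdot,\cdot)$ through $(s,y)$, with $z$ as the variable. Then $s=\sigma(z)$, and $y$ is the image of $z$ under the $C^1$ map

$$z\mapsto \hat y\big(\sigma(z),X(\sigma(z),z)\big).$$

Choose $\xi\neq0$ in the kernel of $D_zX$. By (6), $\nabla\sigma\cdot\xi=0$, so the derivative of this map annihilates $\xi$. Thus $y$ is a critical value of one of countably many $C^1$ maps between open subsets of $\mathbb R^n$. By Sard's theorem, such $y$ form a null set.

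(ii) Suppose that there are two nondegenerate minimizers other than $y$. Their branches give two graphs with $\sigma_1(y)=\sigma_2(y)$. The map $p'\mapsto(p'-p)/E(p,p')$ is injective, because $E(p,p+t\eta)/t$ is strictly increasing in $t>0$. Since $D_yX$ is invertible, (6) gives $\nabla\sigma_1(y)\ne\nabla\sigma_2(y)$. Such $y$ lie in countably many $C^1$ hypersurfaces. □

By Lemma 2.1, the minimizers from points near a given point of $\Sigma$ lie on two branches $y_0,y_1$. Locally, therefore, $\Sigma=\{v_0=v_1\}$. Put

$$\ell=|p_1-p_0|>0,\qquad e=(p_1-p_0)/\ell .$$

Then $\Sigma$ and $\Sigma_s$ are $C^2$ hypersurfaces, and $e$ is the unit normal to $\Sigma_s$. For $x\in\Sigma_s$ and $0\le\theta\le1$, define

$$p_\theta=(1-\theta)p_0+\theta p_1,\qquad Y(x,\theta)=x-s\nabla H(p_\theta).$$

The arc $Y(x,\cdot)$ is injective and joins $y_0$ to $y_1$. In the quadratic case it is a straight segment, so it lies in $\Omega$ in both regular cases. The labels $0,1$ are only local, but all the formulas below are symmetric in them.

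**Lemma 3.2.** Let Assumption 2.1 hold, and fix $s$. The open arcs $\{Y(x,\theta):0<\theta<1\}$, $x\in\Sigma_s$, are pairwise disjoint and lie in $\{s_D<s\}$.

**Proof.** Fix $x\in\Sigma_s$ and $x'\in\mathbb R^n$, and put

$$h(\theta)=c_s(x',Y(x,\theta))-c_s(x,Y(x,\theta)).$$

We first prove Loeper's inequality (Refs. 11–12),

$$h(\theta)\ge\min\big(h(0),h(1)\big). \tag{7}$$

Write $w=\nabla H(p_\theta)$ and $a=(x'-x)/s$, so that $h/s=\Lambda(a+w)-\Lambda(w)$. In this proof, a dot denotes $d/d\theta$. Put

$$\xi=\dot w\ne0,\qquad \eta=\nabla\Lambda(a+w)-p_\theta,\qquad \omega(p)=\xi^TW(p)\xi .$$

Then $\dot h/s=\eta\cdot\xi$. Differentiating $\nabla\Lambda(w)=p_\theta$ twice gives $\eta\cdot\ddot w=-\nabla\omega(p_\theta)\cdot\eta$. Hence

$$\ddot h/s=\omega(p_\theta+\eta)-\omega(p_\theta)-\nabla\omega(p_\theta)\cdot\eta=\int_0^1(1-t)\,\eta^TD^2\omega(p_\theta+t\eta)\,\eta\,dt .$$

Split $\eta$ into components orthogonal and parallel to $\xi$. By Assumption 2.1 and compactness, $\ddot h\le C|\dot h|$ on $[0,1]$ for some constant $C$. If $h$ attains its minimum at an interior point $\theta_0$, Gronwall's inequality gives $\dot h\le0$ on $[\theta_0,1]$. The minimum is then also attained at $1$. This proves (7).

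Since $y_i$ is a minimizer from $(s,x)$,

$$V(s,x')-V(s,x)\le h(i),\qquad i=0,1 .$$

Equality would make $y_i$ a minimizer from $(s,x')$ as well, and this forces $x'=X(s,y_i)=x$. Together with (7), this shows that, for $z=Y(x,\theta)$, the function

$$x'\mapsto V(s,x')-c_s(x',z) \tag{8}$$

has $x$ as its *only* maximum point. Therefore $z$ determines $x$, and the arcs are disjoint.

The function (8) never exceeds $g(z)$. If $z$ were a minimizer from some $(s,x')$, then (8) would equal $g(z)$ at $x'$, so that $x'=x$. For $0<\theta<1$, this would be a third minimizer from $(s,x)$, which is excluded. Hence $s_D(z)<s$. □

**Theorem 3.1.** Let the problem be regular, and let Assumption 2.1 hold. Then, for every Borel function $\chi\ge0$ on $(0,\infty)$,

$$\int_U\chi(\Theta)\,(\Theta-\kappa)\,dy\le\frac d2\int_0^\infty\chi(\lambda)\,m(\lambda)\,d\lambda . \tag{9}$$

**Proof.** We compute the Jacobian of the endpoints $y_i$ and the Jacobian of the arcs, and then compare them. Let $dA$ be the area element of $\Sigma_s$ (counting measure if $n=1$).

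*Step 1.* Put $M_i=W(p_i)-sD_x^2v_i$. Since $y_i=x-s\nabla H(\nabla_x v_i)$, we have $D_xy_i=H''(p_i)M_i$. This matrix is the inverse of $D_yX$. By (2) and (3),

$$M_i^{-1}=H''(p_i)\big[W(p_i)+sD^2g(y_i)\big]H''(p_i)\ \ge\ \big(1-s\kappa(y_i)\big)H''(p_i)>0 . \tag{10}$$

By (5), as $s$ increases, $\Sigma_s$ moves in the direction $e$ with speed $[H(p_1)-H(p_0)]/\ell$. The branch $y_i$ is constant along the lines $dx/ds=\nabla H(p_i)$. The normal speed of $\Sigma_s$ relative to these lines has absolute value $E_i/\ell$, where $E_i=E(p_i,p_{1-i})$. Thus the Jacobian of $y_i:\Sigma\to\Omega$ with respect to $dA\,ds$ is

$$j_i=\det H''(p_i)\,\det M_i\ \frac{E_i}{\ell}. \tag{11}$$

By Lemma 3.1, almost every point of $U$ is an endpoint of exactly one arc. Hence, for Borel $\varphi\ge0$,

$$\int_U\varphi\,dy=\int_0^\infty\!\!\int_{\Sigma_s}\sum_{i=0}^1\varphi(y_i)\,j_i\,dA\,ds . \tag{12}$$

*Step 2.* Fix $s$ and put $v_\theta=(1-\theta)v_0+\theta v_1$. Then

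$$D_xY=H''(p_\theta)\big[W(p_\theta)-sD_x^2v_\theta\big],\qquad \partial_\theta Y=-s\ell\,H''(p_\theta)e .$$

Let $[\,\cdot\,]_\perp$ denote the restriction of a quadratic form to $e^\perp$, the tangent space of $\Sigma_s$. The Jacobian of $Y$ with respect to $dA\,d\theta$ is

$$j(\theta)=s\ell\,\det H''(p_\theta)\ \Big|\det\big[W(p_\theta)-sD_x^2v_\theta\big]_\perp\Big| .$$

The multiplier $p_\theta$ moves in the direction $e$. Assumption 2.1 therefore gives

$$\big[W(p_\theta)-sD_x^2v_\theta\big]_\perp\ \ge\ (1-\theta)[M_0]_\perp+\theta[M_1]_\perp .$$

For $n\ge2$, the determinant is monotone and superadditive on positive-semidefinite matrices. The determinant of the left-hand side is thus at least

$$(1-\theta)^{n-1}\det[M_0]_\perp+\theta^{n-1}\det[M_1]_\perp .$$

For $n=1$, all these determinants equal $1$. In either case, the integral of the determinant over $\theta$ is at least $N^{-1}\sum_i\det[M_i]_\perp$.

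*Step 3.* By Cramer's rule and (10),

$$\det[M_i]_\perp=(e^TM_i^{-1}e)\det M_i\ \ge\ \big(1-s\kappa(y_i)\big)\,\big(e^TH''(p_i)e\big)\det M_i .$$

By the definition of $\gamma$,

$$\det H''(p_\theta)\ge\gamma^{-n}\det H''(p_i),\qquad \ell^2\,e^TH''(p_i)e\ge 2E_i/\gamma .$$

Combining these inequalities with (11), we obtain

$$\int_0^1j(\theta)\,d\theta\ \ge\ \frac{2s}{d}\sum_{i=0}^1\big(1-s\kappa(y_i)\big)\,j_i .$$

By Lemma 3.2 and the area formula, the integral of the left-hand side over $\Sigma_s$ is at most $|\{s_D<s\}|=m(1/s)$. Hence

$$s\int_{\Sigma_s}\sum_{i=0}^1\big(1-s\kappa(y_i)\big)\,j_i\,dA\ \le\ \frac d2\,m(1/s).$$

Multiply by $\chi(1/s)s^{-2}$ and integrate in $s$. Since $\Theta(y_i)=1/s$, formula (12) gives (9). □

## 4. Comparison of Darboux Points with Conjugate Points

For a measurable function $h\ge0$ on $\Omega$ and for $\mu>0$, put

$$h^\#(\mu)=\inf\{\lambda\ge0:\ |\{h>\lambda\}|\le\mu\}.$$

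For $d\ge2$ and $F\ge0$ on $(0,\infty)$, define the average

$$T_dF(\mu)=\frac2d\,\mu^{-2/d}\int_0^\mu r^{2/d-1}F(r)\,dr=\frac2d\int_0^1t^{2/d-1}F(t\mu)\,dt .$$

Infinite values are allowed. We can now state the main result.

**Theorem 4.1.** Suppose that one of the following holds:

(i) $L=|u|^2/2$, $\Omega$ is any open convex set, $g\in C^2(\Omega)$ is arbitrary, and $d=N$;

(ii) $L$ satisfies Assumption 2.1, $g\in\mathcal G(K)$, and $d=N\gamma^{n+1}$.

Then

$$\kappa^\#(\mu)\le\Theta^\#(\mu)\le T_d\kappa^\#(\mu)\qquad\text{for all }\mu>0 . \tag{13}$$

Consequently, for all $a\ge0$ and $q>d/2$,

$$\Big\|\Big(\frac1{s_D}-a\Big)_+\Big\|_{L^q(\Omega)}\le\frac{2q}{2q-d}\,\Big\|\Big(\frac1{s_c}-a\Big)_+\Big\|_{L^q(\Omega)} . \tag{14}$$

**Proof.** The first inequality in (13) follows from $\kappa\le\Theta$.

We prove the second inequality first for regular problems, which include case (ii). Fix $\mu$ with $\lambda_0=\Theta^\#(\mu)>0$, and let $\lambda_1<\infty$ be the essential supremum of $\Theta$. Taking for $\chi$ in (9) the indicator of one point shows that $\Theta=\kappa$ almost everywhere on each positive level set of $\Theta$.

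The set $S=\{\Theta\ge\lambda_0\}$ has finite measure, and $|S|\ge\mu$. By Ryff's theorem (Ref. 18, Chapter 2, Section 7), there is a measure-preserving map $r:S\to(0,|S|)$ with $\Theta=\Theta^\#\circ r$ almost everywhere. In particular, $r\ge m(\Theta)$ almost everywhere.

Apply (9) with $\chi=m^{2/d-1}$ on $(\lambda_0,\lambda_1)$ and $\chi=0$ elsewhere. Since $2/d-1\le0$, and since the levels $\lambda_0$ and $\lambda_1$ contribute nothing,

$$\int_{\{r<\mu\}}r^{2/d-1}(\Theta-\kappa)\,dy\le\frac d2\int_{\lambda_0}^\infty m(\lambda)^{2/d}\,d\lambda<\infty .$$

On the other hand, by Fubini's theorem,

$$\int_{\{r<\mu\}}r^{2/d-1}\Theta\,dy=\frac d2\int_0^\infty\min\big(\mu,m(\lambda)\big)^{2/d}d\lambda=\frac d2\,\mu^{2/d}\lambda_0+\frac d2\int_{\lambda_0}^\infty m(\lambda)^{2/d}d\lambda .$$

Subtract, and use the Hardy–Littlewood inequality $\int hk\le\int h^\#k^\#$. The result is

$$\frac d2\,\mu^{2/d}\lambda_0\le\int_{\{r<\mu\}}r^{2/d-1}\kappa\,dy\le\int_0^\mu r^{2/d-1}\kappa^\#(r)\,dr ,$$

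which is (13).

In case (i), exhaust $\Omega$ by bounded open convex polytopes $\Omega_j$ with $\overline\Omega_j\subset\Omega_{j+1}$. Write $\Omega_j$ as the set where finitely many affine functions $l_k$ are positive, and let $b_j=-\sum_k\log l_k$. Choose $\epsilon_j>0$ so that $\epsilon_jb_j\to0$ in $C^1$ on compact subsets of $\Omega$. The terminal cost $g+\epsilon_jb_j$ on $\Omega_j$ gives a regular problem of type (a). Extend its functions $\Theta_j,\kappa_j$ by zero.

Since $b_j$ is convex, $\kappa_j\le\kappa$. By (4), $\Theta\le\liminf\Theta_j$ pointwise. Fatou's lemma, applied to the level sets, gives

$$\Theta^\#\le\liminf\Theta_j^\#\le T_N\kappa^\# .$$

Finally, $T_d$ is monotone and preserves constants, so (13) implies $(\Theta^\#-a)_+\le T_d(\kappa^\#-a)_+$. By Minkowski's integral inequality, the norm of $T_d$ on $L^q(0,\infty)$ is at most

$$\frac2d\int_0^1t^{2/d-1-1/q}\,dt=\frac{2q}{2q-d}.$$

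This proves (14). □

The next theorem shows that, in the quadratic case, no better upper bound for $\Theta^\#$ can be inferred from an upper bound for $\kappa^\#$.

**Theorem 4.2.** Let $L=|u|^2/2$ and $\Omega=\mathbb R^n$. Let $F\ge0$ be continuous and nonincreasing on $[0,\infty)$, with compact support. Then there are $g_j\in C^2(\mathbb R^n)$ with

$$\kappa_j^\#\le F,\qquad \Theta_j^\#(\mu)\to T_NF(\mu)\quad\text{for every }\mu>0 .$$

For $a=0$, the constant $2q/(2q-N)$ in (14) cannot be lowered, and no finite constant exists when $0<q\le N/2$.

**Proof.** Let $\omega_n$ be the volume of the unit ball. Put $r=|y|$ and $\psi(r)=F(\omega_nr^n)$.

If $n=1$, take the even function $g$ with $g''=-\psi(|y|)$. Then $\kappa=\psi$, and

$$\Theta(y)\ge Q(y,-y)=\frac1r\int_0^r\psi(t)\,dt=T_2F(2r).$$

If $n\ge2$, let $\zeta$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Take $g_j(y)=\phi_j(r)$, where

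$$\phi_j(0)=0,\qquad \phi_j'(r)=\zeta(jr)\int_r^\infty\psi(t)\,dt .$$

The eigenvalues of $D^2g_j$ are $\phi_j''\ge-\psi$ and $\phi_j'/r\ge0$. Hence $\kappa_j\le\psi$. Also,

$$\Theta_j(y)\ge Q(y,0)=\frac{2\big(\phi_j(r)-r\phi_j'(r)\big)}{r^2}\ \longrightarrow\ \frac2{r^2}\int_0^rt\,\psi(t)\,dt=T_nF(\omega_nr^n).$$

In both cases, $T_NF$ is continuous and nonincreasing, so $\liminf\Theta_j^\#\ge T_NF$. The reverse inequality is (13).

Let $q>N/2$. Take $F=\min(1,\mu^{-1/q})$ on $[0,k]$, and let $F$ decrease to $0$ on $[k,k+1]$. Then $\|F\|_q^q=\log k+O(1)$. For $\mu\le k$, the ratio $T_NF(\mu)/F(\mu)$ is independent of $k$ and tends to $2q/(2q-N)$ as $\mu\to\infty$. Letting $j\to\infty$ and then $k\to\infty$ shows that the constant is best possible.

If $q\le N/2$ and $F\not\equiv0$, then $T_NF$ is a positive multiple of $\mu^{-2/N}$ for large $\mu$, and is not in $L^q$. □

We give two consequences of Theorem 4.1. The first answers the question of Section 1 directly.

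**Corollary 4.1.** Under the hypotheses of Theorem 4.1, let $0<s_0\le s<s_1\le\infty$, and suppose that $s_c\ge s_0$ for every extremal. Then

$$|\{s_D<s\}|\le\left(\frac{1/s_0-1/s_1}{1/s-1/s_1}\right)^{d/2}|\{s_c<s_1\}| . \tag{15}$$

**Proof.** We may assume that $\mu_0=|\{s_c<s_1\}|$ is finite. We have $\kappa^\#\le1/s_0$ everywhere and $\kappa^\#\le1/s_1$ beyond $\mu_0$. By (13),

$$\Theta^\#(\mu)\le 1/s_1+(1/s_0-1/s_1)(\mu_0/\mu)^{2/d}.$$

If $\mu$ exceeds the right-hand side of (15), this gives $\Theta^\#(\mu)\le1/s$, and so $m(1/s)\le\mu$. □

The second concerns linear dynamics with quadratic running cost and a general terminal cost, the setting studied in Ref. 3. Consider, with free terminal state,

$$J=g(x(t_f))+\tfrac12\int_{t_0}^{t_f}\big(x^TR_1x+u^TR_2u\big)\,dt,\qquad \dot x=A(t)x+B(t)u .$$

Assume that the coefficients are continuous, that $R_1\ge0$ and $R_2>0$, and that the system is controllable on $[t_0,t_f]$. The least running cost $c(x,z)$ between two states is a quadratic form. Its Hessian $P$ with respect to $z$ is positive definite, since a nonzero control is needed to leave the origin.

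Let $\kappa_P(y)$ be the positive part of the largest eigenvalue of $-P^{-1}D^2g(y)$. The second variation along the extremal ending at $y$ is positive definite exactly when $\kappa_P(y)<1$.

**Corollary 4.2.** Let $g\in C^2(\mathbb R^n)$. If $T_N\kappa_P^\#(\mu)\le1$, then the terminal states of the extremals that are not globally optimal on $[t_0,t_f]$ form a set of measure at most $\mu$.

**Proof.** Let the extremal ending at $y$ start at $x$. It solves the convex problem obtained by replacing $g$ with its linearization at $y$. Therefore its running cost is $c(x,y)$, and

$$c(x,z)-c(x,y)=-\nabla g(y)\cdot(z-y)+\tfrac12(z-y)^TP(z-y).$$

Use $P^{1/2}y$ as the coordinate. By (4), the extremal is globally optimal exactly when $\Theta\le1$ in the quadratic case for the transformed terminal cost, and the corresponding function $\kappa$ is $\kappa_P$. The change of coordinates multiplies all measures by one constant, which leaves (13) unchanged. Theorem 4.1(i) now gives the result. □

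## 5. Necessity of the Curvature Condition

We now show that, without Assumption 2.1, the extremals that fail the conjugate-point test can have arbitrarily small measure, while a fixed open set of extremals has already lost global optimality. The construction starts from Loeper's observation (Ref. 11) that, when the condition fails, a function can be supported at two slopes of a ridge and not at an intermediate slope.

**Theorem 5.1.** Suppose that $L$ does not satisfy Assumption 2.1. Then there are a closed ball $K\subset\mathcal P$, numbers $0<s_0<1<s_1$, an open ball $D$, and smooth functions $g^j\in\mathcal G(K)$ such that:

(i) for every $j$, $s_c\ge s_0$ everywhere;

(ii) $|\{s_c<s_1\}|\to0$ as $j\to\infty$;

(iii) for every $j$, $s_D<1$ on $D$.

Consequently, Assumption 2.1 holds if and only if, for every compact convex $K\subset\mathcal P$, there is a finite $d\geq2$ for which (13) holds throughout $\mathcal G(K)$. The same equivalence holds with (14) or (15) in place of (13).

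**Proof.** Subtracting $\bar p\cdot y$ from $g(y)$ and $\bar p\cdot w$ from $\Lambda(w)$ changes $J$ by a quantity that depends only on the initial state. After such a change and a rotation, we may assume that $0\in\mathcal P$ and that $t\mapsto W_{11}(te_2)$ has a positive second derivative at $t=0$.

Choose $\rho>0$ so small that $K=\{|p|\le2\rho\}\subset\mathcal P$ and

$$\bar w:=\tfrac12(w_++w_-)>w_0,\qquad\text{where } w_\pm=W_{11}(\pm\rho e_2),\quad w_0=W_{11}(0).$$

Choose $b<b'<1$ with $b\bar w>w_0$. In this proof, $y_1,\dots,y_n$ are the coordinates of $y$.

*Step 1.* Put

$$\phi_\pm(y)=\pm\rho y_2-\tfrac12bw_\pm y_1^2+\tfrac12A\,(y_2^2+\dots+y_n^2).$$

The $(1,1)$ entry of $D^2\phi_\pm+b'W(\pm\rho e_2)$ is $(b'-b)w_\pm>0$. We fix the number $A>0$ so large that both matrices are positive definite. By continuity, there are $R>0$ and $\delta_0\in(0,\rho/4)$ such that, for $|y|\le R$,

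$$|\nabla\phi_\pm(y)|\le\tfrac54\rho,\qquad D^2\phi_\pm+b'W(p)>0\quad\text{whenever }|p-\nabla\phi_\pm(y)|\le\delta_0 . \tag{16}$$

For $0<\delta\le\delta_0$, let

$$\phi=\max(\phi_+,\phi_-)+\delta|y| .$$

This function vanishes at $0$ and has Lipschitz constant at most $3\rho/2$ on $\{|y|\le R\}$.

Let $x_0=\nabla H(0)$, and let $z=\big(r,\ b(w_+-w_-)r^2/4\rho,\ 0,\dots,0\big)$. As $r\to0$,

$$\phi_+(z)=\phi_-(z)=-\tfrac12b\bar wr^2+O(r^4),\qquad \Lambda(x_0-z)-\Lambda(x_0)=\tfrac12w_0r^2+O(r^3).$$

Since $b\bar w>w_0$, we can fix first $r$ and then $\delta$ so that $0<|z|<R/16$ and

$$\phi(z)+\Lambda(x_0-z)<\Lambda(x_0). \tag{17}$$

*Step 2.* We flatten $\phi$ near the origin and extend it to $\mathbb R^n$. Since $\phi\ge\delta|y|-\frac12b\bar w|y|^2$, there is $r_0\in(0,|z|)$ such that $\phi>0$ on the sphere $|y|=r_0$. Choose $\epsilon>0$ smaller than the minimum of $\phi$ on this sphere and such that $\{\phi=\epsilon\}$ is a null set.

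Let $\Gamma$ be a smooth function on $[0,\infty)$ that equals $2\rho t-\rho R/4$ for $t\le R$, is constant for large $t$, and satisfies $0\le\Gamma'\le2\rho$. We let $\Gamma'$ decrease so slowly that $\Gamma''I+b'W(p)>0$ for all $p\in K$. The Lipschitz bound for $\phi$ gives $\Gamma(|y|)<\phi(y)$ for $|y|\le R/16$, and $\Gamma(|y|)>\phi(y)$ for $|y|=R$. Define

$$G(y)=\begin{cases}\max(\phi(y),\epsilon),&|y|\le r_0,\\ \max(\phi(y),\Gamma(|y|)),&r_0\le|y|\le R,\\ \Gamma(|y|),&|y|\ge R.\end{cases}$$

The formulas agree near the two spheres. The function $G$ equals $\epsilon$ near the origin, equals $\phi(z)$ at $z$, and is constant outside a bounded set. Its Lipschitz constant is at most $2\rho$. It is locally a maximum of functions whose Hessians are bounded below, so $G+C|y|^2$ is convex for some constant $C$.

Let $Z$ be the compact set of points with $|y|\le R$ at which $\phi_+=\phi_-$, or $\phi=\epsilon$, or $\phi=\Gamma(|y|)$. This is a null set: the first equation defines a hypersurface, the second a null set by the choice of $\epsilon$, and the third has at most one solution on each ray. Off $Z$, the function $G$ is smooth. By (16), the convexity of $|y|$, and the choice of $\Gamma$,

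$$D^2G+b'W(\nabla G)>0\qquad\text{off }Z. \tag{18}$$

*Step 3.* Let $g^j$ be the convolutions of $G$ with nonnegative smooth mollifiers whose supports shrink to the origin. They belong to $\mathcal G(K)$, are constant outside one fixed ball, and have Hessians uniformly bounded below. This gives (i).

At each point off $Z$, the first two derivatives of $g^j$ converge to those of $G$. By (18), $\kappa_j<b'$ at that point for large $j$. Dominated convergence gives (ii), with $s_1=1/b'$.

Let $D$ be a sufficiently small ball about the origin, and let $j$ be large. Then $g^j=\epsilon$ on $D$. At horizon $1$, the extremal ending at $y\in D$ starts at $y+x_0$ and has cost $\epsilon+\Lambda(x_0)$. The straight path from the same point to $z$ has cost $g^j(z)+\Lambda(x_0+y-z)$, which is smaller by (17). Discarding finitely many $j$ gives (iii).

Properties (i)–(iii) contradict (15), and hence (13), for every finite $d$. They also contradict (14) with $a=b'$ and any finite $q$, since the right-hand side tends to $0$ while the left-hand side is at least $(1-b')|D|^{1/q}$. The converse implications are Theorem 4.1 and Corollary 4.1. □

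**Corollary 5.1.** Let $n\ge2$, and suppose that $L(u)/|u|\to\infty$ as $|u|\to\infty$. Then the equivalent properties in Theorem 5.1 hold if and only if $L$ is a polynomial of degree two.

**Proof.** If $L$ has degree two, then $W$ is constant and Assumption 2.1 holds.

Conversely, let Assumption 2.1 hold. Here $\mathcal P=\mathbb R^n$, and a positive concave function on a line is constant. Thus $\xi^TW(p+t\eta)\xi$ is independent of $t$ whenever $\xi\cdot\eta=0$. Differentiating at $t=0$, we find that, at the point $\nabla H(p)$,

$$D^3\Lambda[\xi,\xi,\zeta]=0\qquad\text{whenever }\ \zeta^TW(p)\xi=0 .$$

The cubic form $D^3\Lambda[\xi,\xi,\xi]$ is therefore constant on the connected ellipsoid $\xi^TW(p)\xi=1$. Since it is odd, it vanishes. Hence $D^3\Lambda\equiv0$. □

**Comment 5.1.** A weaker comparison, with a fixed loss of horizon, holds for every $L$ of Section 2. Let $g\in\mathcal G(K)$, and let $0<\alpha I\le D^2\Lambda\le\beta I$ on the convex hull of $\nabla H(K)$. Let $\tilde\Theta$ and $\tilde\kappa$ be the functions of the quadratic case for the same $g$.

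If $x=X(s,y)$ and $z$ is a minimizer from $(s,x)$, then

$$c_s(x,z)-c_s(x,y)\ge-\nabla g(y)\cdot(z-y)+\alpha|z-y|^2/2s .$$

By (4), $\Theta\le\tilde\Theta/\alpha$, and by (3), $\tilde\kappa\le\beta\kappa$. Theorem 4.1(i) then gives

$$\Theta^\#\le(\beta/\alpha)\,T_N\kappa^\# .$$

In particular, $\|1/s_D\|_{L^q}$ and $\|1/s_c\|_{L^q}$ are comparable on $\mathcal G(K)$ for every $q>N/2$. Assumption 2.1 is exactly what allows the two horizons $s$ and $s_1$ in (15) to be arbitrarily close.

## 6. Conclusions

The conjugate point of an extremal gives no lower bound for its Darboux horizon. For the terminal-cost problems considered here, however, the conjugate points of the whole field limit the measure of the extremals that have lost global optimality. For quadratic running cost the limit is given exactly by (13), and for $n\ge2$ the worst terminal costs are radial wells. The same estimate applies to controllable linear systems with convex quadratic running cost at a fixed horizon.

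For running costs $L(u)$ and terminal costs in the classes $\mathcal G(K)$, a bound without loss of horizon is equivalent to the weak Ma–Trudinger–Wang condition. It holds for the arclength integrand, and for $n\ge2$ it fails for every superlinear integrand that is not quadratic. The value of $d$ in the nonquadratic case is not claimed to be optimal. Nonlinear dynamics and terminal manifolds have not been treated.
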